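# How many frames does it take to cancel measurement errors in underdamped inference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underdamped Langevin Inference reconstructs force and noise fields from windows of three or four frames, provided the localization error is small compared to the displacement per frame. We determine how far a fixed window of $n\ge4$ frames can lift this restriction, for centered i.i.d. errors of unknown law. Let $N=n(n-1)/2$. In one dimension, we construct estimators of $v^c$, $Fv^c$ and $\sigma^2v^c$ whose means are exactly independent of the errors, for $c$ up to $N$, $N-2$ and $N-3$ respectively. These degrees are optimal if the bias must vanish with the time step $\Delta t$, uniformly over error laws, bounded Lipschitz dynamics and bounded initial speeds. For any continuous function of the velocity, in any dimension, the optimal worst-case bias converges to its distance from the polynomials of degree $N$. Errors of size $\Delta t^{1-\epsilon}$, $0<\epsilon\le1$, already limit the degree to $O(n^2/\epsilon)$. All results concern the bias, not the variance.

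---

Tracking experiments on cells and animal groups record positions, while the laws governing these systems are written for accelerations. Inferring such a law means differentiating a noisy signal twice. Discreteness alone biases the naive estimators [2–4], and localization errors add biases that diverge as $\Delta t\to0$. Underdamped Langevin Inference (ULI), introduced by Brückner, Ronceray and Broedersz [1] following the overdamped method of [5], combines three or four frames so that the leading error terms cancel. Its stated range of validity ends when the error reaches the displacement per frame, $|\eta|\sim v\Delta t$.

This cancellation is partial. Low [6] pointed out that terms of order $\langle\eta^2\rangle/\Delta t^2$ survive. Skewed errors can do more harm: with centered differences, the average of $\hat a\hat v^2$ acquires a term $\langle\eta^3\rangle/(2\Delta t^4)$. The usual remedies lengthen the window. Smoothing methods let it grow as $\Delta t\to0$ [7,8]. Alternatively, each factor of a monomial can be given its own frames, as in classical unbiased estimation [9] and instrumental variable methods [8]. This costs $2c$ frames for $v^c$. We know of no earlier lower bound on the window needed for velocity-dependent terms.

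Here, we show that about $\sqrt{2c}$ frames are necessary and sufficient for a window average to tolerate errors of any size and law. Four frames reach $v^6$, and ten reach $v^{45}$. For non-polynomial functions of the velocity, such as Fourier modes, no fixed window improves the exponent in the range $|\eta|\ll v\Delta t$.

We study the $d$-dimensional Itô process
$$d\mathbf x=\mathbf v\,dt,\qquad d\mathbf v=\mathbf F(\mathbf x,\mathbf v)\,dt+\sigma(\mathbf x,\mathbf v)\,d\mathbf W,\qquad \sigma^2:=\sigma\sigma^{T}.$$
Write $h=\Delta t$ and $t_j=j-1$. A window consists of the frames $\mathbf y_j=\mathbf x(t_jh)+\boldsymbol\eta_j$, $1\le j\le n$. The errors are i.i.d., centered, independent of the motion, and have finite moments. Throughout, $n\ge4$ and $N=\binom n2$.

For a basis $\{b_\alpha\}$, ULI needs the averages of $b_\alpha b_\beta$, $\mathbf Fb_\alpha$ and $\sigma^2b_\alpha$. Each is obtained from a function of the window whose mean, given the state, approximates the desired quantity at that state. We call any Borel function $T(\mathbf y_1,\dots,\mathbf y_n)$ of at most polynomial growth an *estimator*, and let it depend on $h$. It is *blind* if averaging over the errors returns its error-free value, for all positions and all error laws.

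An *admissible experiment* consists of:

- fields $\mathbf F$ and $\sigma$ that are 1-Lipschitz and bounded by 1 (in operator norm for $\sigma$, which may vanish);
- an initial state $(\mathbf x,\mathbf v)$ with $|\mathbf v|\le1$;
- a bounded, centered error law.

**Cancelling errors exactly –** Averaging a polynomial over i.i.d. errors applies a differential operator that is symmetric in the frames. Every such operator without constant term annihilates the Vandermonde product
$$V=\prod_{i<j}(y_j-y_i)$$
and its derivatives. These are the classical harmonic polynomials of the symmetric group [10]. On a uniform motion, $V$ is proportional to $v^N$. Its derivatives can also separate the force from the noise.

**Theorem 1.** *Let $d=1$ and $0\le a\le n$. There are blind polynomial estimators of*
$$x^av^c\ \ (c\le N),\qquad F\,x^av^c\ \ (c\le N-2),\qquad \sigma^2x^av^c\ \ (c\le N-3).$$
*Their bias is $O(h^{1/2})(1+|x|)^a$, uniformly over admissible experiments. Suppose instead that the process is stationary with finite moments, and that $F,\sigma\in C^2$ and their first two derivatives grow at most polynomially. Then the bias of the steady-state average is $O(h)$.*

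For four frames, with $\partial_j=\partial/\partial y_j$, the estimators of highest degree are
$$\begin{aligned}
\widehat{v^6}&=\frac{V}{12h^6},\\
\widehat{\sigma^2v^3}&=\frac{3}{1012h^6}(-3\partial_1+11\partial_2-11\partial_3+3\partial_4)V,\\
\widehat{Fv^4}&=\frac1{60h^6}(-\partial_1+\partial_2+\partial_3-\partial_4)V-2\,\widehat{\sigma^2v^3}.
\end{aligned}\tag{1}$$
Lower powers follow by applying $h\sum_jt_j\partial_j$, which differentiates the power of $v$. The last term of (1) is the ULI correction $\frac12\sigma^2\partial_vb$.

Four frames thus cover every average needed for the Van der Pol example of [1], with force basis $\{x,v,x^2v\}$ and noise basis $\{1,x^2,v^2\}$. When the sampled process is ergodic, the long-time limits of these averages do not depend on the errors at all.

The restriction $a\le n$ is necessary for a classical reason [9]. If a particle at rest at $x\in[0,1]$ is observed as a Bernoulli variable, the mean of any estimator is a polynomial of degree at most $n$ in $x$.

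**The best possible bias –** Let $\varphi$ be continuous on the unit ball, and let $E_m$ be its uniform distance there from the polynomials of degree at most $m$. Consider the targets
$$g_0=\varphi(\mathbf v),\qquad g_1=F_1(\mathbf x,\mathbf v)\varphi(\mathbf v),\qquad g_2=\sigma^2_{11}(\mathbf x,\mathbf v)\varphi(\mathbf v),$$
evaluated at the initial state. The optimal worst-case bias is
$$\mathcal B_s(\eta_0)=\inf_T\ \sup\ |\mathbb E\,T-g_s|,$$
where the supremum is over admissible experiments with $|\boldsymbol\eta|\le\eta_0$. The value $\eta_0=\infty$ allows every bounded error law.

**Theorem 2.** *Let $\eta_0=\infty$ and $h\to0$.*

*(a) In every dimension, $\mathcal B_0\to E_N$.*

*(b) For $d=1$, $\mathcal B_1\to E_{N-2}$, and the limit points of $\mathcal B_2$ lie in $[\frac12E_{N-3},E_{N-3}]$.*

*(c) In every dimension, the limit points of $\mathcal B_1$ lie in $[E_N,E_{\binom{n-3}2}]$, and those of $\mathcal B_2$ lie in $[\frac12E_N,E_{\binom{n-4}2}]$.*

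For $a=0$, all three degrees in Theorem 1 are therefore optimal, even among non-polynomial estimators that cancel the errors only approximately. In higher dimensions, the window for the force and noise is determined to within four frames.

For the mean speed in one dimension, $\varphi=|v|$, Bernstein's theorem gives $NE_N\to0.2801\ldots$ [11]. The optimal bias thus decays as $0.56/n^2$.

**Small measurement errors –** The exact thresholds are proved using very large errors. The quadratic law, however, sets in as soon as the errors exceed the displacement by any power of $h$.

**Theorem 3.** *Let $\epsilon>0$, $d'=\min(d,2)$ and $M=\lfloor(1+2d'/\epsilon)N\rfloor$. For $s=0,1,2$,*
$$\liminf_{h\to0}\ \mathcal B_s(h^{1-\epsilon})\ \ge\ \tfrac12E_M.$$

For errors of fixed size in one dimension, no degree above $3N$ is accessible. If $\varphi$ is not a polynomial, then $E_M>0$ for all $M$, and a bias remains for every $n$ and $\epsilon$. Errors of size $o(h)$ are tolerated by six frames (section 2.4), so for such $\varphi$ the critical exponent is exactly the one identified in [1].

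The lower bounds of Theorems 2 and 3 come from explicit examples. For small $h$, we construct two mixtures of admissible experiments with *identical* laws of the $n$ frames. Their mean targets differ by twice the stated bound, up to an arbitrarily small loss. Consider, then, tracks of $n$ frames pooled over individuals that differ in their dynamics and error laws. No procedure, linear or not, can beat these bounds, however many tracks it receives.

**Steady states –** On a single stationary trajectory, an estimator only has to be correct on average, so error terms may telescope between successive windows. For polynomial estimators, this gains at most two degrees. By a *steady state* we mean a stationary solution with finite moments, for smooth fields that are periodic in $x$, with $x$ taken modulo the period.

**Theorem 4.** *Let $d=1$, and let $T_h$ be polynomials of any degree in the displacements within $n$ frames. Suppose that, for each $h$ and each steady state, $\langle T_h\rangle$ stays bounded as the error law varies. Suppose also that, for every stationary process $dv=-(v-u)\,dt+\sigma\,dW$, the average $\langle T_h\rangle$ converges as $h\to0$ to $\langle v^c\rangle$, $\langle Fv^c\rangle$ or $\langle\sigma^2v^c\rangle$. Then $c\le N+1$, $c\le N$ or $c\le N-1$, respectively.*

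In summary, the measurement bias of ULI can be removed completely for polynomial velocity bases, with a window of order the square root of the degree. No shorter order of window suffices. The lower bounds do not restrict windows that grow as $h\to0$. Nor do they restrict nonlinear combinations of averages, such as cumulants, when all data share one error law. We have not optimized the variance, which grows with $|\eta|/h$, or found the exact force and noise thresholds for $d\ge2$.

---

# Supplementary Material

Section 1 collects the algebra. Section 2 constructs the estimators and proves all upper bounds. Section 3 proves the lower bounds of Theorems 2 and 3, and section 4 proves Theorem 4.

Frames and errors are now measured in units of $h$, so that $z_j=y_j/h$. We write $t=(t_1,\dots,t_n)$, take $h$ small, and let $C$ denote constants independent of $h$.

## 1 Harmonic polynomials

For a polynomial $f(k_1,\dots,k_n)$, let $f(\partial)$ be the corresponding operator in $z$. Put $p_r=\sum_jk_j^r$ and $L=\sum_jt_jk_j$. We also write $L$ for $L(\partial)$. If the scalar errors have cumulants $\kappa_r$, every polynomial $H$ satisfies
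$$\mathbb E\,H(z+\eta)=\exp\Big(\sum_{r\ge2}\frac{\kappa_r}{r!}\,p_r(\partial)\Big)H(z).\tag{S1}$$

Call $H$ *harmonic* if $S(\partial)H=0$ for every symmetric $S$ without constant term. Harmonic polynomials are translation invariant and blind. For such an $S$, the polynomial $S(\partial)V$ is alternating of degree less than $N$, hence zero. So $V$ and its derivatives are harmonic.

We use two standard facts.

- The monomials $k^\alpha$ with $0\le\alpha_j<j$ form a free basis of $\mathbb R[k]$ over the symmetric polynomials [12].
- Let $\mathrm{Alt}$ be the signed sum over permutations of the variables. Then $\mathrm{Alt}(k^\beta)/V(k)$ is zero or, up to sign, a Schur polynomial. The absolute values of its coefficients sum to $|V(\beta)|/V(t)$ [13].

Say that $f$ has *depth* $\ell$ if it is a sum of monomials multiplied by homogeneous symmetric polynomials of degree at least $\ell$.

**Lemma 1.**

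*(a) A homogeneous polynomial of degree $p>N$ has depth $p-N$. In particular, harmonic polynomials have degree at most $N$.*

*(b) If $f$ is homogeneous of degree $N$, then $f-c_fL^N$ has depth 1 for some constant $c_f$.*

*(c) Every monomial $k^\beta$ is a sum of $2^N$ terms $k^\alpha S$, where $\alpha_j<n$ and $S$ is symmetric of degree at most $|\beta|$. The absolute coefficients of $S$ sum to at most $C(1+|\beta|)^N$.*

*Proof.* We use an interpolation kernel from the theory of Schubert polynomials [13]. Expand $\prod_{i<j}(k_j-w_i)$ into $2^N$ terms $\pm k^\alpha w^{\alpha'}$, with $|\alpha|+|\alpha'|=N$. Then
$$f=\sum\pm\,k^\alpha\,\frac{\mathrm{Alt}(k^{\alpha'}f)}{V(k)}.\tag{S2}$$
Indeed, $V(k)$ times the right side is $\sum_\pi\mathrm{sgn}(\pi)f(k_\pi)\prod_{i<j}(k_j-k_{\pi(i)})$. The product vanishes if $\pi(i)>i$ for some $i$, so only the identity contributes.

Each quotient in (S2) is a symmetric polynomial, homogeneous of degree $p-|\alpha|$ when $f$ is homogeneous of degree $p$. This gives (a), and the second standard fact gives (c).

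For (b), only one term has $|\alpha|=N$. Modulo polynomials of depth 1, the forms of degree $N$ therefore span at most a line. The class of $L^N$ is nonzero, because $L^NV=N!\,V(t)\ne0$. ∎

## 2 Derivation of the blind estimators

All estimators in sections 2.1–2.3 are blind, so we compute their means without errors.

### 2.1 Short-time expansion

For $d=1$, write $z_j=x/h+t_jv+\xi_j$, where
$$\xi_j=\int_0^{t_jh}(t_j-t'/h)\,(F_{t'}\,dt'+\sigma_{t'}\,dW_{t'}).$$
Let $G_j$ be the same integral with $F$ removed and $\sigma$ frozen at time 0. Given the initial state, $G$ is a centered Gaussian vector with covariance $h\sigma^2\Sigma$, where
$$\Sigma_{ij}=\tfrac1{12}|t_i-t_j|^3+\tfrac14(t_i^2t_j+t_it_j^2)-\tfrac1{12}(t_i^3+t_j^3).$$

Within the window, $F$ and $\sigma$ change by $O(h^{1/2})$ in every $L^q$. By the Burkholder–Davis–Gundy inequality, $G=O(h^{1/2})$ and $\xi-G=O(h)$ in every $L^q$. Hence, up to $O(h^{3/2})$, we have $\mathbb E\xi_j=hFt_j^2/2$ and $\mathbb E\xi_i\xi_j=h\sigma^2\Sigma_{ij}$, while higher moments vanish.

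Set $Q=\frac12\sum t_j^2\partial_j$ and $D=\frac12\sum\Sigma_{ij}\partial_i\partial_j$. For $H$ homogeneous of degree $p$, Taylor's formula gives
$$\mathbb E H(tv+\xi)=H(t)v^p+h\big[QH(t)\,Fv^{p-1}+DH(t)\,\sigma^2v^{p-2}\big]+O(h^{3/2}).\tag{S3}$$
For bounded Lipschitz fields, the remainder is uniform up to a factor $(1+|v|)^C$. The same formula holds for any one-dimensional projection of a $d$-dimensional process.

Under the stationary hypotheses of Theorem 1, all these estimates hold in every $L^q$ of the initial state, and the remainder improves to $O(h^2)$. To see this, note that Itô's formula makes the conditional means of $F_{t'}-F_0$ and $\sigma_{t'}-\sigma_0$ of order $h$. The first bound controls $\mathbb E\xi_j$. The second, with the Itô isometry, shows that the martingale part of $\xi_j-G_j$ has covariance $O(h^2)$ with $G_i$. So does the drift part, since $G_i$ is centered and $F_{t'}-F_0=O(h^{1/2})$. Moments of order at least three are $O(h^2)$, because the third moments of $G$ vanish.

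By (S3), $L^{N-c}V$, normalized to equal 1 at $t$, estimates $v^c$ for $c\le N$.

### 2.2 Force and noise terms

**Lemma 2.** *As $H$ ranges over the first derivatives $w\cdot\nabla V$, $w\in\mathbb R^n$, the triple $(H(t),QH(t),DH(t))$ takes every value in $\mathbb R^3$.*

*Proof.* Put $\tau_j=j-\frac{n+1}2$, $q_j=\tau_j^2/2$, $A_{ij}=|i-j|^3$ and $K=\sum A_{ij}\partial_i\partial_j$. On translation-invariant polynomials,
$$Q=q\cdot\nabla+\tfrac{n-1}2L,\qquad D=\tfrac1{24}K+\tfrac12LQ.$$
Euler's identity gives $LH(t)=pH(t)$ in degree $p$. It therefore suffices to treat the triple $(H(t),\,q\cdot\nabla H(t),\,KH(t))$.

The gradient $\gamma$ and Hessian $\Phi$ of $\log V$ at $t$ are
$$\gamma_i=\sum_{j\ne i}\frac1{i-j},\qquad(\Phi w)_i=\sum_{j\ne i}\frac{w_j-w_i}{(i-j)^2}.$$
Thus $w\cdot\Phi w<0$ for nonconstant $w$. Also $\Phi\tau=-\gamma$, so $\tau\cdot\gamma>0$. Define
$$R=\frac{KV}V=\sum_{i\ne j}A_{ij}\Big[\partial_i\log V\,\partial_j\log V+(z_i-z_j)^{-2}\Big].$$
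Since $\sum_j\mathrm{sgn}(i-j)=2\tau_i$, its gradient at $t$ is $\nabla R=2\Phi A\gamma-8\tau$.

Up to the factor $V(t)$, the triple consists of the scalar products of $w$ with
$$\gamma,\qquad \Phi q+(q\cdot\gamma)\gamma,\qquad \nabla R+R(t)\gamma.$$
Under reversal of the frames, $\Phi q\neq0$ is even, while $\gamma$ and $\nabla R$ are odd. It remains to show that $\nabla R$ is not a multiple of $\gamma$.

Choose $w=A\gamma+c_0\tau$, with $c_0$ such that $w\cdot\gamma=0$. Then $w\cdot\Phi\tau=0$, and so
$$w\cdot\nabla R=2\,w\cdot\Phi w-8\,w\cdot\tau.\tag{S4}$$

Both $\gamma$ and $w$ are odd. Since $\gamma_{i+1}-\gamma_i=n/[i(n-i)]$, the sequence $\gamma$ is positive and convex on $\tau>0$. The second difference of $|r|^3$ on the integers is $6|r|$ for $r\ne0$, and 2 at $r=0$. For $i<n$ with $\tau_i>0$, pairing each index with its mirror image gives
$$w_{i+1}-2w_i+w_{i-1}=2\gamma_i-12\sum_{\tau_j>0}\min(\tau_i,\tau_j)\gamma_j\le(2-12\tau_i)\gamma_i<0.$$
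Such an index exists because $n\ge4$. Hence $w$ is nonconstant, and concave on $\tau>0$.

It follows that $w_i/\tau_i$ is nonincreasing and $\gamma_i/\tau_i$ is nondecreasing on $\tau_i>0$. Chebyshev's sum inequality with weights $\tau_i^2$ yields
$$(w\cdot\tau)(\gamma\cdot\tau)\ge(\tau\cdot\tau)(w\cdot\gamma)=0.$$
Thus $w\cdot\tau\ge0$, and (S4) is negative although $w\cdot\gamma=0$. ∎

Lemma 2 provides harmonic polynomials of degree $N-1$ with triples $(0,1,0)$ and $(0,0,1)$. Applying $L$ in degree $p$ multiplies the three entries by $p$, $p-1$ and $p-2$. We thus obtain the triple $(0,1,0)$ in degrees $1,\dots,N-1$, and $(0,0,1)$ in degrees $2,\dots,N-1$. By (S3), $H/h$ then estimates $Fv^{p-1}$ or $\sigma^2v^{p-2}$. This proves Theorem 1 for $a=0$.

For $n=4$,
$$\gamma=\tfrac16(-11,-3,3,11),\quad\Phi q=\tfrac54(-1,1,1,-1),\quad\nabla R=\tfrac1{18}(-2233,-57,57,2233),$$
which gives Eq. (1).

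### 2.3 Position-dependent terms

A polynomial $H$ is specified by the pairings $(f,H)=f(\partial)H|_{z=0}$. Let $H$ be harmonic and homogeneous of degree $p$, and let $a\le n$. For symmetric $S$, let $\chi_a(S)$ be the coefficient of $p_1^a$ when $S$ is written in terms of $p_1,\dots,p_n$. Using the free basis, define $H^{[a]}$, homogeneous of degree $p+a$, by
$$\Big(\sum_\alpha S_\alpha k^\alpha,\ H^{[a]}\Big)=\sum_\alpha\chi_a(S_\alpha)\,(k^\alpha,H).$$
Then $H^{[0]}=H$ and $p_1(\partial)H^{[a]}=H^{[a-1]}$.

Moreover, $\chi_a(p_rS)=0$ for all $r\ge2$. For $r\le n$ this holds by definition, and for $r>n\ge a$ it holds by degree. So $H^{[a]}$ is blind by (S1).

Expanding in the common shift $x/h$ gives
$$a!\,h^aH^{[a]}(z)=\sum_{i=0}^a\frac{a!}{(a-i)!}\,h^ix^{a-i}H^{[i]}(tv+\xi).$$
If $H$ estimates $v^c$, this expression estimates $x^av^c$. For the force and noise we divide by $h$, and the term $i=1$ leaves $aH^{[1]}(t)x^{a-1}v^{p+1}+O(h)$. Since $p+1\le N$, it is removed by subtracting an estimator of the first kind. This completes the proof of Theorem 1. ∎

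### 2.4 Higher dimensions and upper bounds

The powers $(\mathbf u\cdot\mathbf v)^c$ span the homogeneous polynomials of degree $c$. Applying section 2.1 to the projections $\mathbf u\cdot\mathbf y_j$ therefore gives blind estimators of all velocity polynomials of degree at most $N$.

For the force, multiply such an estimator on the first $n-3$ frames by the discrete acceleration of the last three. For the noise, use the first $n-4$ frames, and the estimator of $\sigma_{11}^2$ on the last four. The product is blind, since its factors involve independent errors. Now condition on the past at the start of the second block and apply (S3). The bias is $O(h^{1/2})$, because the error-free first factor is bounded in every $L^q$, and the fields change by $O(h^{1/2})$ between the blocks.

Replacing $\varphi$ by a best polynomial approximation, and using $|F_1|,\sigma_{11}^2\le1$, proves all upper bounds in Theorem 2.

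For errors of size $o(h)$, extend $\varphi$ to a bounded, uniformly continuous function, and use $\varphi((\mathbf y_2-\mathbf y_1)/h)$ as the first factor. The same conditioning shows that six frames give vanishing bias.

## 3 Derivation of the lower bounds

### 3.1 Signed populations

A *population* $\pi$ is a finite signed measure on a Borel family of admissible experiments. Let $\|\pi\|$ be its total variation, and $P_\pi$ the resulting signed law of $z$. In each population below, the frames are uniformly bounded.

If $P_\pi=0$, integrating $\mathbb E\,T-g_s$ against $\pi$ gives
$$\mathcal B_s\ge\Big|\int g_s\,d\pi\Big|\Big/\|\pi\|.\tag{S5}$$
The positive and negative parts of $\pi$ then have equal mass. After normalization, they are the two indistinguishable mixtures of the main text. Deriving lower bounds from such mixtures and polynomial approximation is a familiar method [14,15]. The task here is to realize the mixtures with slowly varying dynamics.

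All fields below depend on $\mathbf v$ only. We may therefore translate an experiment, or add independent centered errors to it. If it starts at rest, we may also apply a Galilean boost by any $|\mathbf v|\le1$, which adds $t_j\mathbf v$ to frame $j$.

The next lemma rests on the signed form of de Finetti's theorem [16].

**Lemma 3.** *Let $S$ be a finite signed measure, invariant under permutations of the frames and supported in $\{\max_j|z_j|\le r\}$. Then $P_\pi*S=P_{\pi'}$ for a population with $\|\pi'\|\le C\|\pi\|\|S\|$. The initial velocities are unchanged, and the error bound increases by at most $2r$.*

*Proof.* By inclusion–exclusion, the sum of the point masses at the $n!$ rearrangements of $z$ equals
$$\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}\,|J|^n\mu_J^{\otimes n},\qquad\mu_J=\frac1{|J|}\sum_{j\in J}\delta_{z_j}.$$
Integrate this against $S/n!$. Convolution with $\mu_J^{\otimes n}$ is a translation by the mean of $\mu_J$, followed by centered i.i.d. errors of size at most $2r$. ∎

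### 3.2 Imitating arbitrary windows

Admissible deterministic motions are almost uniform over one window. With errors and signed weights, they can nevertheless imitate any window.

**Lemma 4.** *Let $\mathcal W\subseteq\mathbb R^d$ be a subspace of dimension at most $d'$ that contains the first basis vector $\mathbf e_1$. Let $\Gamma$ be a finite signed measure supported in a fixed bounded subset of $\mathcal W^n$. Then $\Gamma=P_\pi$ for a population that starts at rest, has errors bounded by $C$, and satisfies $\|\pi\|\le Ch^{-2d'N}\|\Gamma\|$.*

*Proof.* Put $\Delta=c_1h^2$, with $c_1>0$ small, and $z^0_j=ht_j^2\mathbf e_1/4$. We first show that every window $z_j^0+\mathbf b+\boldsymbol\zeta_j$ with $|\boldsymbol\zeta_j|\le2n\Delta$ is produced exactly by an admissible experiment with $\sigma=0$ and no errors.

Take a smooth bump $B$, supported in $(-\frac12,\frac12)$ and equal to 1 near 0. Set
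$$\mathbf x(t')=h\mathbf b+\tfrac14t'^2\mathbf e_1+h\sum_j\boldsymbol\zeta_jB(t'/h-t_j).$$
This curve has the required frames and $\dot{\mathbf x}(0)=0$. For small $c_1$ we have $\ddot x_1\ge\frac14$, $|\ddot{\mathbf x}|\le1$ and $|\dddot{\mathbf x}|\le\frac14$. So $\dot x_1$ is a bijection of $\mathbb R$, and $\ddot{\mathbf x}$ is a 1-Lipschitz function of $\dot x_1$. This function is the force field.

Now take $z$ in the support of $\Gamma$, and an orthonormal basis $(\mathbf w_i)$ of $\mathcal W$. With a suitable common shift $\mathbf b$, write
$$z_j=z_j^0+\mathbf b+\boldsymbol\zeta_j+\Delta\sum_i\beta_{ji}\mathbf w_i,$$
where $|\boldsymbol\zeta_j|\le2\Delta$ and the $\beta_{ji}$ are integers in $[0,C/\Delta]$.

For each $i$, read $k_j$ as the shift of frame $j$ by $\Delta\mathbf w_i$, and apply Lemma 1(c) to $\prod_jk_j^{\beta_{ji}}$. This expresses $\delta_z$ as a sum of at most $4^N$ terms $\delta_{z'}*S$. Each $z'$ is a window of the kind just realized. Each $S$ is symmetric, has support radius at most $C$, and has norm at most $C\Delta^{-d'N}$.

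Apply Lemma 3 and integrate against $\Gamma$. All choices are Borel in $z$. ∎

Fix a unit vector $\mathbf u$, and let $\partial_j$ differentiate frame $j$ along $\mathbf u$. Let $\nu_r$ be the joint law of $n$ independent errors $r\zeta\mathbf u$, where $\zeta$ has a fixed smooth even density supported in $[-1,1]$. For $\psi$ smooth and compactly supported in the open unit ball, let $[\psi]$ be the image of $\psi(\mathbf v)\,d\mathbf v$ under $\mathbf v\mapsto(t_j\mathbf v)_j$. Integration by parts gives
$$[\mathbf u\cdot\nabla\psi]=L[\psi].\tag{S6}$$

**Lemma 5.** *Let $f$ have depth $\ell\ge1$, and let $\Gamma$ be a finite signed measure on $(\mathbb R\mathbf e_1)^n$ supported in $\{\max_j|z_j|\le n\}$. For $r\ge1$,*
$$f(\partial)\big([\psi]*\Gamma*\nu_1*\nu_r\big)=P_{\pi'},\qquad\|\pi'\|\le C\|\Gamma\|\,h^{-2d'N}r^{-\ell},$$
*where $\pi'$ has errors bounded by $Cr$. The constant $C$ is independent of $r$.*

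*Proof.* A term $k^\alpha S$ of $f$ contributes
$$[\psi]*(\Gamma*\partial^\alpha\nu_1)*S(\partial)\nu_r.$$
Realize the middle factor by Lemma 4, with $\mathcal W=\mathrm{span}(\mathbf e_1,\mathbf u)$, and the first factor by boosts. The last factor is a symmetric signed measure of norm at most $Cr^{-\deg S}$, so Lemma 3 applies. ∎

### 3.3 Bounds in every dimension

Define three error-free populations of norm 1, each starting at rest at the origin.

- $\omega_0$ is a free particle, with $\mathbf F=0$ and $\sigma=0$.
- $\omega_1$ gives weights $\pm\frac12$ to the systems with $\mathbf F=\pm\mathbf e_1$ and $\sigma=0$.
- $\omega_2$ gives weight $\frac12$ to the system with $\mathbf F=0$ and $\sigma(\mathbf v)=(1-|\mathbf v|)_+\mathbf e_1\mathbf e_1^T$, and weight $-\frac12$ to the free particle.

In the noisy system, the velocity is a martingale confined to the unit ball. Hence each $\Gamma_s=P_{\omega_s}$ satisfies the support condition of Lemma 5.

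Let $\omega_s[\rho]$ be obtained by boosting $\omega_s$ with weight $\rho(\mathbf v)\,d\mathbf v$. It has law $[\rho]*\Gamma_s$ and norm $\|\rho\|_1$. The integral of $g_s$ against it is $\theta_s\int\rho\varphi$, where $(\theta_0,\theta_1,\theta_2)=(1,1,\frac12)$.

Let $\mathcal M_p$ be the space of finite sums $\rho=\sum_{\mathbf u}(\mathbf u\cdot\nabla)^p\psi_{\mathbf u}$. Its annihilator in $L^\infty$ of the ball consists of the polynomials of degree less than $p$. By the Hahn–Banach theorem,
$$\sup_{0\ne\rho\in\mathcal M_p}\frac{|\int\rho\varphi|}{\|\rho\|_1}=E_{p-1}.\tag{S7}$$

Fix $p>N$ and a nonzero $\rho\in\mathcal M_p$. Let $\nu$ be the convolution of the laws $\nu_1*\nu_r$ over the directions $\mathbf u$ occurring in $\rho$. Let $\pi_0$ be $\omega_s[\rho]$ with these errors added. By (S6),
$$P_{\pi_0}=\sum_{\mathbf u}L^p\big([\psi_{\mathbf u}]*\Gamma_s*\nu\big),$$
where $L$ acts along $\mathbf u$ in each term.

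Apply Lemmas 1(a) and 5 to each term, and then add the errors in the remaining directions. This gives a population $\pi'$ with
$$P_{\pi'}=P_{\pi_0},\qquad\|\pi'\|\le Ch^{-2d'N}r^{N-p}.$$
In physical units, all errors are at most $Crh$. Applying (S5) to $\pi_0-\pi'$ yields
$$\mathcal B_s(Crh)\ge\frac{\theta_s|\int\rho\varphi|-\|\varphi\|_\infty\|\pi'\|}{\|\rho\|_1+\|\pi'\|}.\tag{S8}$$

Take $p=N+1$, let $r\to\infty$, and use (S7). This gives $\mathcal B_s(\infty)\ge\theta_sE_N$, which completes Theorem 2(a) and (c).

For Theorem 3, take $p=M+1$ and $r=h^{-\epsilon}/C$. Then $\epsilon(p-N)>2d'N$, so $\|\pi'\|\to0$ as $h\to0$. Equations (S7) and (S8) give the claim. ∎

### 3.4 Exact thresholds for the force and noise

Let $d=1$ and $s\in\{1,2\}$. The measure $\Gamma_1$ has mass zero and first moments $O(h)$. The measure $\Gamma_2$ has mass zero, first moments zero, and second moments $O(h)$. Taylor's formula with integral remainder, applied to test functions, therefore gives
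$$\Gamma_s=\sum_{|\beta|=s}a_\beta\,\partial^\beta\delta_0+\sum_{|\beta|=s+1}\partial^\beta\Gamma_\beta,\qquad a_\beta=O(h).$$
The $\Gamma_\beta$ are finite signed measures that satisfy the support condition of Lemma 5.

Take $\rho=\psi^{(N-s)}$, so that $[\rho]=L^{N-s}[\psi]$. By Lemma 1(b), the polynomial $\sum a_\beta L^{N-s}k^\beta$ equals $c_hL^N$ plus a polynomial of depth 1, with $c_h=O(h)$. For $|\beta|=s+1$, the polynomial $L^{N-s}k^\beta$ has depth 1 by Lemma 1(a).

Now let
$$\pi_0=\omega_s[\rho]-c_h\,\omega_0[\psi^{(N)}],$$
with the errors $\nu_1*\nu_r$ added. Its law is a finite sum of terms covered by Lemma 5. Thus $P_{\pi_0}=P_{\pi'}$, where $\|\pi'\|\to0$ as $r\to\infty$ at fixed $h$.

Free particles contribute nothing to $g_1$ or $g_2$, so (S5) gives
$$\mathcal B_s(\infty)\ge\frac{\theta_s|\int\rho\varphi|}{\|\rho\|_1+O(h)}.$$
By (S7), $\liminf_{h\to0}\mathcal B_s(\infty)\ge\theta_sE_{N-s-1}$. This completes Theorem 2(b). ∎

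For continuous estimators, the bias bounds of this section persist if $\sigma$ is required to be positive definite. In each experiment, replace $\sigma$ by $(1-\varepsilon)\sigma+\varepsilon I$ and let $\varepsilon\to0$.

## 4 Steady-state averages

Fix $h$ and write $T=T_h$. For a polynomial $U$ in $n-1$ variables, put
$$\mathsf dU=U(z_2,\dots,z_n)-U(z_1,\dots,z_{n-1}).$$
If $U$ is translation invariant, $\mathsf dU$ averages to zero in every steady state. We show that $T$ has degree at most $N+1$, up to such a term.

### 4.1 The error terms telescope

By (S1), $\langle T\rangle$ is a polynomial in finitely many cumulants. It stays bounded when the errors are rescaled, so it equals its error-free value. The cumulants of bounded centered laws fill a set with nonempty interior, so all nonconstant coefficients vanish. Together with $p_1(\partial)T=0$, this gives $\langle S(\partial)T\rangle=0$ in every steady state, for every symmetric $S$ without constant term.

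Let $G=S(\partial)T$. Consider $x(t')=ut'+\varepsilon w(t')$, with $w$ smooth and periodic and the time origin uniformly distributed over a period. For $u>0$ and small $\varepsilon$, this motion is monotone. It is then a steady state of the periodic force defined by $F(x(t'))=\ddot x(t')$, with $\sigma=0$.

The average of $G$ is polynomial in $(u,\varepsilon)$, so it vanishes identically. Set $u=0$, and let $w$ converge boundedly to a periodic step function with steps of length $h$. We find that the sum of $G$ over the windows of any periodic sequence vanishes. Hence $G(0)=0$, and the sum also vanishes for any finitely supported sequence.

Define
$$U(z_1,\dots,z_{n-1})=\sum_{i=1}^{n-1}G(0,\dots,0,z_1,\dots,z_i),$$
$$U'(z_1,\dots,z_{n-1})=\sum_{i=1}^{n-1}G(z_i,\dots,z_{n-1},0,\dots,0).$$
Sequences supported on $n-1$ consecutive sites give $U+U'=0$. Those supported on $n$ consecutive sites give
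$$U(z_1,\dots,z_{n-1})+G(z)+U'(z_2,\dots,z_n)=0.$$
Thus $G=\mathsf dU$.

### 4.2 Bounding the degree

Let $T_p$ be a homogeneous part of $T$ of degree $p\ge N+2$. Let $S_r$ and $S_r'$ be the $r$-th elementary symmetric polynomials in $n$ and $n-1$ derivatives, with $S_n'=0$.

By section 4.1, $S_rT_p=\mathsf dU_r$ for $1\le r\le n$. Here $U_r$ is homogeneous of degree $p-r$, and $U_1=0$. Since $S_i\mathsf d=\mathsf dS_i'$, the operator $\mathsf d$ annihilates $S_i'U_r-S_r'U_i$, which must then be constant. For $i\ne r$, this polynomial is homogeneous of degree
$$p-i-r\ge N+3-2n=\tfrac12(n-2)(n-3)>0.$$
Therefore
$$S_i'U_r=S_r'U_i.\tag{S9}$$

With $r=n$, this says that $U_n$ is harmonic in $n-1$ variables. Its degree $p-n$ exceeds $\binom{n-1}2$. Lemma 1(a), whose proof holds for any number of variables, gives $U_n=0$.

Next we solve $S_r'U=U_r$ for all $r<n$. The products of a monomial in the $S_r'$ with a free basis element form a linear basis of the polynomials in $n-1$ variables. For such a product $f$, set $(f,U)=(f/S_r',U_r)$ if its monomial contains some $S_r'$, and $(f,U)=0$ otherwise. By (S9), the choice of $r$ does not matter. This defines a solution $U$, homogeneous of degree $p$. It is translation invariant because $U_1=0$.

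The polynomial $T_p-\mathsf dU$ is annihilated by every $S_r$ and is homogeneous of degree greater than $N$. It is therefore zero. So only the parts of $T$ of degree at most $N+1$ contribute to steady-state averages.

Finally, consider the stationary process $dv=-(v-u)\,dt+\sigma\,dW$. Its displacements are linear in $(u,\sigma)$. Hence $\langle T_h\rangle$ is a polynomial of total degree at most $N+1$ in $(u,\sigma)$, and so is any pointwise limit. For $c\ge1$, the three targets
$$\langle v^c\rangle,\qquad\langle Fv^c\rangle=-\tfrac c2\sigma^2\langle v^{c-1}\rangle,\qquad\sigma^2\langle v^c\rangle$$
have degrees $c$, $c+1$ and $c+2$. This proves Theorem 4. ∎
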